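# Homotopic Policy Gradients without a Spectral Gap: Linear Quadratic Regulators with Infinite-Dimensional and Discontinuous Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Agazzi showed that gradually raising the discount factor lets policy gradient solve the Linear Quadratic Regulator (LQR) over the span of finitely many independent Lipschitz features. Their proof rests on a positive definite Hessian and does not bound the training time. We extend their theorem to every separable Hilbert space of Lipschitz policies containing the discounted optimal gains, where the Hessian need not have a spectral gap. For policies vanishing at the origin, one gradient step per discount update suffices, with an explicit step size and schedule. We then remove continuity. Under a mild source condition, single-rollout REINFORCE approximates the undiscounted optimal policy on the whole state space, for Borel features of linear growth. The bounds involve neither the number of features nor the smallest eigenvalue of their Gram operator. As an application, fully connected ReLU networks of any fixed depth, with all layers trained, learn the multivariable LQR with polynomial width and polynomially many rollouts.

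## 1. Introduction

Policy gradient methods are usually run on very large nonlinear policy classes. Their theory in continuous state and action spaces mostly concerns small ones. For the LQR, the standard test case, gradient descent over linear gains converges globally [10]. Chen and Agazzi [8] showed that a single nonlinear feature can create a spurious local minimum. They also gave a remedy: solve the problem with discount factor $\gamma=0$, and follow the optimum as $\gamma$ increases to $1$.

Their main theorem [8, Theorem 3.7 and Corollary 3.8] treats policies $\sum_{k\le d}\theta_kf_k$ with linearly independent Lipschitz features. It asserts that some sequence of discount factors works if the gradient flow is run to convergence at each one. The mechanism is a spectral gap. The Hessian at the optimum is positive definite, so each stage erases the error left by the previous one.

This mechanism does not survive overparametrization. With $d$ normalized features and $m$ inputs, the smallest eigenvalue of the Gram matrix is at most $m/d$, and in infinite dimension there is no gap. Neural networks, which [8] leaves open even in the neural tangent kernel (NTK) regime, raise a second difficulty: the tangent feature map of a ReLU network is not Lipschitz [6]. In this paper we remove both obstacles.

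### 1.1. Related Works

For linear policies the quantitative theory is well developed; see [10], and [15] for recent sample complexity bounds. Perdomo, Umenberger and Simchowitz [17] and Zhao, Fu and You [21] analyze discount annealing as a way of finding a stabilizing linear gain.

Less is known for nonlinear policies. Han, Razaviyayn and Xu [11] allow slightly nonlinear dynamics. They use finitely many smooth features with small Lipschitz constants, a feature covariance bounded below, and an initialization computed from a Riccati equation. Rodriguez-Gil and Uribe [18] prove convergence for a one-hidden-layer ReLU network added to a given stabilizing gain. Their state is scalar, so the policy reduces to two slopes. The constrained problem in [22] is also scalar. For general decision processes, global guarantees typically require closure under policy improvement [5] or conditions on the value functions of the policies visited [19]. Kernel policy gradient is known to converge to stationary points [16]. We assume only that the *optimal* policies can be represented.

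Several of our tools come from elsewhere. Following a slowly moving equilibrium without a gap is the idea behind the adiabatic theorems of Avron and Elgart [3] and of Avron, Fraas, Graf and Grech [4], which concern linear evolutions. Our function $W$ is an approximate source condition in the sense of inverse problems [13]. The inequality that replaces convexity is weak quasi-convexity, as used by Hardt, Ma and Recht [12]. For networks we use the NTK [14], its finite-width concentration [2], the perturbation method of [1], and output centering [9].

### 1.2. Contributions

- **No gap and no dimension.** The homotopy converges from every initialization in any separable Hilbert space of Lipschitz policies containing the optimal gains (Theorem 3.4). If the features vanish at the origin, one gradient step per discount value is enough (Theorem 3.5). The number of steps is quadratic in a source constant $W$, and this exponent is sharp.
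- **No continuity and no model.** For Borel features of linear growth with $W(0)<\infty$, REINFORCE finds a policy with $|\pi(x)-K_1x|\le\varepsilon|x|$ for *all* $x$, where $K_1$ is the optimal gain. It uses $\tilde O((1+W(0))^4\varepsilon^{-6})$ rollouts (Theorem 3.6).
- **Plain deep networks.** For centered, fully connected ReLU networks with Gaussian initialization and isotropic initial states, $\tilde O(n^4\varepsilon^{-6})$ rollouts suffice in state dimension $n$. This holds at every width above a polynomial threshold (Theorem 3.7). No linear branch or stabilizing controller is supplied. This answers the NTK question of [8].

### 1.3. Organization

Section 2 sets up the problem and the two gradient estimators. Section 3 states the results, and Section 4 discusses their limits. Appendices A, B and C contain the proofs for Lipschitz classes, Borel classes and networks, respectively.

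## 2. Preliminaries and Background

### 2.1. The Linear-Quadratic Regulator

States $x_t\in\mathbb R^n$ and actions $u_t=\pi(x_t)\in\mathbb R^m$ obey $x_{t+1}=Ax_t+Bu_t$, with $x_0\sim\rho$. For $\gamma\in[0,1]$ the cost is
$$C_\gamma(\pi)=\mathbb E\sum_{t\ge0}\gamma^tc(x_t,u_t),\qquad c(x,u)=x^\top Qx+u^\top Ru.$$
We assume that $(A,B)$ is stabilizable and that $Q,R$ are positive definite. After scaling the cost, $Q\succeq I$ and $R\succeq I$.

Let $P_\gamma$ be the unique positive semidefinite solution of the discounted Riccati equation, and let $K_\gamma$ be the optimal gain:
$$S_\gamma=R+\gamma B^\top P_\gamma B,\qquad K_\gamma=-\gamma S_\gamma^{-1}B^\top P_\gamma A,\qquad F_\gamma=A+BK_\gamma,$$
$$P_\gamma=Q+K_\gamma^\top RK_\gamma+\gamma F_\gamma^\top P_\gamma F_\gamma. \tag{2.1}$$
We drop the subscript when $\gamma$ is fixed, and write $|x|_P^2=x^\top Px$. The optimal cost is $C_\gamma^*=\mathbb E|x_0|_{P_\gamma}^2$.

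Throughout, $\Gamma\ge2$ is an upper bound on $\|A\|,\|B\|,\|P_1\|$ and $\|S_1\|$. Optimal costs increase with $\gamma$, so $I\preceq P_\gamma\preceq\Gamma I$ and $I\preceq S_\gamma\preceq\Gamma I$. Completing the square gives $c(x,u)+\gamma|Ax+Bu|_P^2=|x|_P^2+|u-Kx|_S^2$. Hence, for any sequence of actions,
$$\sum_{t<H}\gamma^tc(x_t,u_t)+\gamma^H|x_H|_P^2=|x_0|_P^2+\sum_{t<H}\gamma^t|u_t-Kx_t|_S^2. \tag{2.2}$$

The following standard facts are proved in Appendix A.

**Lemma 2.1.**

1. $|\sqrt\gamma F_\gamma x|_{P_\gamma}\le(1-\frac1{2\Gamma})|x|_{P_\gamma}$ for all $x$.
2. The map $\gamma\mapsto K_\gamma$ is $C^1$ on $[0,1]$, with $K_0=0$ and $\|\partial_\gamma K_\gamma\|\le10\Gamma^8$.
3. Suppose that $|\pi(x)-K_1x|\le\varepsilon|x|$ for all $x$, and $\Gamma\varepsilon^2\le1/2$. Then $\pi$ is globally exponentially stabilizing. From every initial state, its undiscounted cost is at most $1+2\Gamma\varepsilon^2$ times the optimum.

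### 2.2. Policy Gradient Methods

Let $\pi_\theta$ be a policy with parameter $\theta$ in a separable real Hilbert space $\Theta$. Let $J_\theta(x):\Theta\to\mathbb R^m$ be its Jacobian in $\theta$.

*The deterministic gradient* $g_\gamma(\theta)$ comes from differentiating the trajectory. For $h\in\Theta$ put
$$\dot x_0=0,\qquad \dot u_t=\partial_x\pi_\theta(x_t)\dot x_t+J_\theta(x_t)h,\qquad \dot x_{t+1}=A\dot x_t+B\dot u_t,$$
$$\langle g_\gamma(\theta),h\rangle=2\,\mathbb E\sum_{t\ge0}\gamma^t\big(x_t^\top Q\dot x_t+u_t^\top R\dot u_t\big). \tag{2.3}$$
For a Lipschitz policy, $\partial_x\pi_\theta$ is any Borel selection of the Clarke Jacobian. Our results hold for every selection. For $C^1$ features, (2.3) is the derivative of the cost (Remark A.2).

*The REINFORCE gradient* [20] uses one rollout of length $H$. Set
$$\nu=\max(1,|x_0|),\qquad q=1-\tfrac1{8\Gamma},\qquad \sigma_t=\nu\,(q/\sqrt\gamma)^t.$$
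For $\gamma>0$, play $u_t=\pi_\theta(x_t)+\sigma_t\xi_t$ with independent $\xi_t\sim N(0,I_m)$, and return
$$\hat g_\gamma(\theta)=\Big(\nu^{-2}\sum_{t<H}\gamma^tc(x_t,u_t)\Big)\sum_{t<H}\sigma_t^{-1}J_\theta(x_t)^*\xi_t. \tag{2.4}$$
We set $\hat g_0=0$. The only information about the system used in (2.4), beyond the rollout, is the bound $\Gamma$.

## 3. Main Results

*Notation.* We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ for operator norms, and $\|f\|_\rho^2=\mathbb E[|f(x_0)|^2/\nu^2]$. The symbol $\tilde O$ hides polynomial factors in $\Gamma$, $m$ and the logarithms of the other quantities in the statement.

Except when treating networks, we consider policies
$$\pi_\theta(x)=\Phi(x)\theta,\qquad \Phi(x):\Theta\to\mathbb R^m\ \text{linear}.$$
Here $\Phi$ is Borel and $\|\Phi(x)\|\le b+|x|$, where $b=\|\Phi(0)\|$. Any other growth constant can be absorbed by rescaling $\theta$. The setting of [8] is $\Theta=\mathbb R^d$.

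Both gradients are orthogonal to $\{h:\pi_h\equiv0\}$, and components in this subspace do not affect the policy. We therefore replace $\Theta$ by the orthogonal complement. No independence assumption is needed.

**Assumption 1.** For each $\gamma\in[0,1]$ there is $\theta_\gamma^*\in\Theta$ with $\pi_{\theta_\gamma^*}(x)=K_\gamma x$ for all $x$.

**Assumption 2** (used only in Lemma 3.1 and for the deterministic gradient). We have $\|\Phi(x)-\Phi(y)\|\le|x-y|$, and $\rho$ has full support and a finite second moment.

The representable gains form a finite-dimensional space, on which the parameter depends linearly on the gain. By Lemma 2.1, $\theta_\gamma^*$ is therefore $C^1$ in $\gamma$, with $\theta_0^*=0$. Put $D=\max_\gamma|\partial_\gamma\theta_\gamma^*|$.

The Gram operator $G$ is defined by $\langle h,Gh\rangle=\|\pi_h\|_\rho^2$. Its trace is at most $m(1+b)^2$, so it has no gap when $\dim\Theta=\infty$. We use a different quantity. For $\alpha\ge0$, let $W(\alpha)\in[0,\infty]$ be the infimum of the constants $W\ge 0$ such that
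$$|\langle\partial_\gamma\theta_\gamma^*,h\rangle|\le W\|\pi_h\|_\rho+\alpha|h|\qquad\text{for all }\gamma\in[0,1],\ h\in\Theta. \tag{3.1}$$
If $G\succeq\lambda I$, then $W(0)\le D/\sqrt\lambda$. In general $W$ can be far smaller, since it concerns only the directions in which the optimum moves.

**Lemma 3.1.** Under Assumptions 1 and 2, $G$ is injective and $W(\alpha)<\infty$ for every $\alpha>0$.

*Proof.* If $Gh=0$, the continuous function $\pi_h$ vanishes $\rho$-almost everywhere, hence everywhere. So $h=0$, and $G$ has dense range. Cover the compact set $\{\partial_\gamma\theta_\gamma^*\}$ by finitely many balls of radius $\alpha$ with centers $Gv_i$. Since $|\langle Gv_i,h\rangle|\le\|\pi_{v_i}\|_\rho\|\pi_h\|_\rho$, we get $W(\alpha)\le\max_i\|\pi_{v_i}\|_\rho$. ∎

### 3.1. Examples

Let $\omega$ be the uniform probability measure on the unit sphere. We say that $\rho$ has *coverage* $\mu\in(0,1]$ if $\|f\|_\rho^2\ge\mu\int|f|^2d\omega$ for every Borel $f$ that is positively homogeneous of degree one. The measure $\omega$ has coverage $1$. The standard Gaussian has coverage $0.3$ in every dimension, since $\mathbb P(|x_0|\ge1)\ge0.3$.

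**Remark 3.2** (Dot-product kernels). Let $\kappa(t)=\sum_jc_jt^j$ with $c_j\ge0$, $c_1>0$ and $\kappa(1)\le1$. By symmetry, for unit vectors $x$,
$$\int\kappa(x^\top y)\,y\,d\omega(y)=\lambda x,\qquad \lambda=\sum_jc_j\int y_1^{j+1}d\omega\ge\frac{c_1}n. \tag{3.2}$$
Let $\Phi$ be positively homogeneous, with $\Phi(x)\Phi(y)^*=\kappa(x^\top y)I_m$ on the sphere. By (3.2), every gain $K$ is represented by $\lambda^{-1}\int\Phi(y)^*Ky\,d\omega(y)$, so Assumption 1 holds. If $\rho$ has coverage $\mu$, Cauchy–Schwarz gives
$$W(0)\le\frac{10\,\Gamma^8n}{c_1\sqrt\mu}.$$
This holds however fast the other eigenvalues of the kernel decay.

**Remark 3.3** (Discontinuous features). Suppose that finitely many Borel features satisfy Assumption 1 and are linearly independent modulo $\rho$-null sets. Then $W(0)<\infty$. An example is a separate gain on each cell of a finite Borel partition into sets of positive volume, with Gaussian $\rho$.

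### 3.2. Convergence Results

Write $\mathcal E_\gamma(\theta)=C_\gamma(\pi_\theta)-C_\gamma^*$ and
$$r_0=\frac1{3\sqrt\Gamma},\qquad b_\gamma=\frac b{\sqrt{1-\gamma}},\qquad \beta_\gamma=41\,\Gamma\,(C_1^*+b_\gamma^2),$$
with $b_1=0$ if $b=0$. Call $\gamma$ *admissible* if $\gamma<1$ or $b=0$. This restriction is necessary, because a continuous policy with $\pi(0)\ne0$ has infinite undiscounted cost.

We first treat the stagewise algorithm of [8], in which each stage is run to its limit.

**Theorem 3.4** (Stagewise Convergence). Let Assumptions 1 and 2 hold, let $\gamma$ be admissible, and let $0<\eta\le1/(2\beta_\gamma)$. Consider $\theta_{k+1}=\theta_k-\eta g_\gamma(\theta_k)$.

1. If $\gamma=0$, then $\theta_k\to\theta_0^*=0$ in norm from every initialization.
2. If $|\theta_0-\theta_\gamma^*|\le r_0$, then $\sum_k\mathcal E_\gamma(\theta_k)\le|\theta_0-\theta_\gamma^*|^2/\eta$. Moreover $\theta_k\to\theta_\gamma^*$ weakly, and $\pi_{\theta_k}\to K_\gamma$ uniformly on bounded sets.

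Consequently, take any increasing grid of admissible discount factors that starts at $0$ and has mesh at most $r_0/D$. From any initialization, the stagewise algorithm returns $\theta_\gamma^*$ at each grid point. If the grid reaches or tends to $1$, the outputs reach or tend to $\theta_1^*$.

In infinite dimension, weak convergence does not show that a finite stage brings the parameter close to $\theta_\gamma^*$. Errors could therefore accumulate. The next theorem shows that they stay small even when each stage is a single step.

> **Algorithm 1** (Single-loop homotopy). Given $\theta_0$, $N$ and $\eta$, for $k=0,1,2,\dots$ set
> $$\gamma_k=\min(1,k/N),\qquad \theta_{k+1}=\theta_k-\eta\,g_k.$$
> Here $g_k$ is either $g_{\gamma_k}(\theta_k)$ or a fresh sample of $\hat g_{\gamma_k}(\theta_k)$.

**Theorem 3.5** (Convergence to the Undiscounted Optimum). Let Assumptions 1 and 2 hold, with $b=0$. Let $0<r\le r_0$, $0<\eta\le1/(2\beta_1)$ and
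$$N\ge\frac2{r^2}\Big(2D^2+\frac{W(r/8)^2}\eta\Big). \tag{3.3}$$
From any initialization, take the finitely many steps at $\gamma=0$ needed to reach a parameter $\theta_0$ with $|\theta_0|\le r/2$. Then Algorithm 1 with the deterministic gradient satisfies
$$|\theta_k-\theta_{\gamma_k}^*|\le r\quad\text{for all }k,\qquad\qquad \sum_{k\ge N}\big(C_1(\pi_{\theta_k})-C_1^*\big)\le\frac{r^2}\eta.$$
Every $\pi_{\theta_k}$ with $k\ge N$ is globally exponentially stabilizing, and $\pi_{\theta_k}\to K_1$ uniformly on bounded sets.

By Lemma 3.1, the right side of (3.3) is always finite.

The proof has two ingredients. First, within distance $r_0$ of $\theta_\gamma^*$, a gradient step lowers the squared distance by at least $\eta\mathcal E_\gamma$. This requires neither convexity nor smoothness. Second, by (3.1), an error that costs little is almost orthogonal to the motion of the optimum. The $N$ displacements, each of size $O(1/N)$, then essentially add in squares.

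The dependence $\eta N\gtrsim W^2$ cannot be improved for the tracking conclusion; see Remark A.3.

We now drop Assumption 2.

**Theorem 3.6** (Model-Free Convergence for Borel Features). Let Assumption 1 hold, with $b=0$ and $\rho$ arbitrary. There is a universal polynomial $\Lambda=\Lambda(\Gamma,m)$ with the following property. Let $r\in(0,1)$ and $1+W(r/16)\le\bar W<\infty$. Let the integers $H\ge2$ and $N$, and the step size $\eta$, satisfy
$$\Lambda H^2r\le1,\qquad \Lambda\bar Wq^H\le r^2,\qquad N\ge\frac{\Lambda H^8\bar W^4}{r^6},\qquad \eta=\frac{4\bar W^2}{Nr^2}. \tag{3.4}$$
Run Algorithm 1 with REINFORCE from $\theta_0=0$. Then, with probability at least $1-2e^{-H}$,
$$|\pi_{\theta_N}(x)-K_1x|\le2r|x|\qquad\text{for all }x\in\mathbb R^n. \tag{3.5}$$
In particular, let $\varepsilon,\delta\in(0,1)$.

1. If $W(0)<\infty$, then accuracy $2r\le\varepsilon$ and confidence $1-\delta$ are attained with $N=\tilde O((1+W(0))^4\varepsilon^{-6})$ rollouts of length $H=\tilde O(1)$.
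2. If only $\sqrt\alpha\,\log(1+W(\alpha))\to0$ as $\alpha\to0$, they are attained for some finite $N$ and $H$.

By Lemma 2.1(3), the resulting policy is globally stabilizing and nearly optimal from every initial state.

The proof never differentiates the policy in the state. The effect of an action on later policy errors appears as a cubic term multiplied by a martingale. This term is harmless once the policy error is small relative to $|x|$.

The argument tolerates a small nonlinearity in $\theta$, which lets us treat networks. Consider $L$ hidden layers of width $M$:
$$h^0=x,\qquad z^l=U^lh^{l-1},\qquad h^l=\sqrt{2/M}\,\max(z^l,0)\quad(1\le l\le L),\qquad f_U(x)=U^{L+1}h^L.$$
Draw the entries of $U_0$ independently from $N(0,1)$, and set
$$\pi_\theta=f_{U_0+\theta}-f_{U_0}. \tag{3.6}$$
The parameter $\theta$ ranges over all layers and carries the Euclidean norm. The Jacobian $J_\theta$ is computed by backpropagation, with ReLU derivative $\mathbf 1\{z>0\}$.

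**Theorem 3.7** (Deep ReLU Networks). Fix $L\ge1$, let $\rho$ have coverage $\mu$, and let $\varepsilon,\delta\in(0,1)$. There are
$$N=\tilde O(n^4\mu^{-2}\varepsilon^{-6}),\qquad H=\tilde O(1),\qquad \eta>0,\qquad M_0=\mathrm{poly}\big(n,m,\Gamma,\tfrac1\mu,\tfrac1\varepsilon,\log\tfrac1\delta\big)$$
such that the following holds for every $M\ge M_0$. Run Algorithm 1 with REINFORCE on (3.6) from $\theta_0=0$. With probability at least $1-\delta$ over the initialization and the rollouts,
$$|\pi_{\theta_N}(x)-K_1x|\le\varepsilon|x|\qquad\text{for all }x\in\mathbb R^n.$$
The constants depend on $L$. The values of $N$, $H$ and $\eta$ do not depend on $M$.

## 4. Discussion and Conclusion

The discount homotopy does not need errors to be erased between updates. It needs only that they become nearly orthogonal to the path of optimal policies. For this reason the guarantee of [8] extends to classes with no spectral gap. With action noise, it also extends to classes with no continuity.

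*Limitations.* The two model-free theorems start from the zero policy, which need not be stabilizing. They use a simulator with resets, and the exploration noise is large at late times when $\gamma$ is small. We do not claim that the exponent of $\varepsilon$ is optimal, and better rates are known for linear policies. Theorem 3.7 lies in the kernel regime, and we have not tracked its dependence on the depth.

*Future Work.* We do not know whether the growth condition in Theorem 3.6(2) can be removed, as it can for Lipschitz classes. We also leave open whether Theorem 3.7 holds when the tangent kernel changes substantially during training.

## References

1. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
2. S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019. arXiv:1904.11955.
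3. J. Avron, A. Elgart. Adiabatic theorem without a gap condition. Comm. Math. Phys., 1999.
4. J. Avron, M. Fraas, G. M. Graf, P. Grech. Adiabatic theorems for generators of contracting evolutions. Comm. Math. Phys., 2012.
5. J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. Operations Research, 2024.
6. A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.
7. D. Burkholder. Sharp inequalities for martingales and stochastic integrals. Astérisque 157–158, 1988.
8. C. X. Chen, A. Agazzi. A homotopic approach to policy gradients for linear quadratic regulators with nonlinear controls. CDC, 2022. arXiv:2112.07612.
9. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
10. M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.
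11. Y. Han, M. Razaviyayn, R. Xu. Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators. arXiv:2303.08431.
12. M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.
13. B. Hofmann. Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators. Math. Methods Appl. Sci., 2006.
14. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
15. Y. Li, C. Xie. (Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator. arXiv:2609.19712.
16. S. Paternain, J. Bazerque, A. Small, A. Ribeiro. Stochastic policy gradient ascent in reproducing kernel Hilbert spaces. arXiv:1807.11274.
17. J. Perdomo, J. Umenberger, M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. NeurIPS, 2021.
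18. J. Rodriguez-Gil, C. Uribe. Training dynamics and induced preconditioning of ReLU policy gradient for scalar LQR. arXiv:2604.22138.
19. L. Wang, Q. Cai, Z. Yang, Z. Wang. Neural policy gradient methods: global optimality and rates of convergence. ICLR, 2020.
20. R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.
21. F. Zhao, X. Fu, K. You. Convergence and sample complexity of policy gradient methods for stabilizing linear systems. arXiv:2205.14335.
22. Exact mirror geometry of ReLU policy gradient for homogeneously constrained LQR: the scalar case. arXiv:2612.46968.

## Appendix A. Proofs for Lipschitz Policy Classes

*Proof of Lemma 2.1.* (1) By (2.1), $\gamma F^\top PF\preceq P-I\preceq(1-1/\Gamma)P$. Take square roots.

(2) The derivative of the Riccati equation with respect to $P$ is $X\mapsto X-\gamma F^\top XF$, which is invertible by (1). The implicit function theorem gives a smooth local branch of positive definite solutions. By uniqueness, this branch is $P_\gamma$.

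Let primes denote derivatives in $\gamma$. Differentiating (2.1) and the relation $RK+\gamma B^\top PF=0$ gives
$$P'=F^\top PF+\gamma F^\top P'F,\qquad K'=-S^{-1}B^\top(P+\gamma P')F.$$
By (2.1), $\|K\|^2\le\Gamma$, so $\|F\|\le2\Gamma^{3/2}$. Therefore
$$0\preceq P'=F^\top\Big(\sum_{t\ge0}\gamma^t(F^t)^\top PF^t\Big)F\preceq\Gamma F^\top PF\preceq4\Gamma^5I.$$
It follows that $\|K'\|\le\Gamma\cdot5\Gamma^5\cdot2\Gamma^{3/2}\le10\Gamma^8$.

(3) We have $|u_t-K_1x_t|_S^2\le\Gamma\varepsilon^2c(x_t,u_t)$. By (2.2), $(1-\Gamma\varepsilon^2)\sum_{t<H}c(x_t,u_t)\le|x_0|_P^2$ for every $H$, which gives the cost bound. The one-step identity gives $|x_{t+1}|_P^2\le|x_t|_P^2-\frac12|x_t|^2\le(1-\frac1{2\Gamma})|x_t|_P^2$. ∎

**Lemma A.1.** Let Assumptions 1 and 2 hold, let $\gamma$ be admissible, and let $\Delta=\theta-\theta_\gamma^*$ satisfy $|\Delta|\le r_0$. Then $\mathcal E_\gamma(\theta)$ is finite, $g_\gamma(\theta)$ is well defined, and
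$$\langle g_\gamma(\theta),\Delta\rangle\ge\mathcal E_\gamma(\theta)\ge\|\pi_\Delta\|_\rho^2,\qquad |g_\gamma(\theta)|^2\le\beta_\gamma\mathcal E_\gamma(\theta).$$

*Proof.* For sequences write $\|x\|_\gamma^2=\sum_t\gamma^t|x_t|^2$ and $\|w\|_S^2=\sum_t\gamma^t|w_t|_S^2$. Both absorption arguments below are first applied to sums over $t<H$, after which we let $H\to\infty$.

Fix $x_0$ and put $w_t=u_t-Kx_t=\Phi(x_t)\Delta$. Since $|w_t|\le r_0(|x_t|+b)$, identity (2.2) gives
$$\|x\|_\gamma\le|x_0|_P+\|w\|_S\le|x_0|_P+\tfrac13(\|x\|_\gamma+b_\gamma).$$
Hence
$$\|x\|_\gamma+b_\gamma\le\tfrac32(|x_0|_P+b_\gamma). \tag{A.1}$$
In particular, the terminal term in (2.2) tends to zero. So $\mathcal E_\gamma(\theta)=\mathbb E\|w\|_S^2<\infty$. The term $t=0$ alone is at least $\|\pi_\Delta\|_\rho^2$.

Now fix $h\in\Theta$. Put $f_t=\Phi(x_t)h$ and
$$\dot w_t=\dot u_t-K\dot x_t=(\partial_x\pi_\theta(x_t)-K)\dot x_t+f_t.$$
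The map $\pi_\theta-K=\pi_\Delta$ is $r_0$-Lipschitz, so the matrix in parentheses has norm at most $r_0$. The pair $(\dot x,\dot u)$ obeys the linear dynamics with $\dot x_0=0$, so (2.2) gives $\|\dot x\|_\gamma\le\|\dot w\|_S$. Thus $\|\dot w-f\|_S\le\frac13\|\dot w\|_S$, and
$$\|\dot w\|_S\le\tfrac32\|f\|_S,\qquad \|\dot w-f\|_S\le\tfrac12\|f\|_S. \tag{A.2}$$
By (A.1), $\|f\|_S\le\frac32\sqrt\Gamma\,|h|(|x_0|_P+b_\gamma)$. All the sequences therefore have finite norm, and we may polarize (2.2) with $H=\infty$. This yields
$$\langle g_\gamma(\theta),h\rangle=2\,\mathbb E\langle w,\dot w\rangle_S.$$

For $h=\Delta$ we have $f=w$, and (A.2) gives $2\langle w,\dot w\rangle_S\ge\|w\|_S^2$. For general $h$,
$$2|\langle w,\dot w\rangle_S|\le\tfrac92\sqrt\Gamma\,|h|\,(|x_0|_P+b_\gamma)\,\|w\|_S.$$
Cauchy–Schwarz now gives $|g_\gamma(\theta)|^2\le\frac{81}2\Gamma(C_1^*+b_\gamma^2)\mathcal E_\gamma(\theta)$. ∎

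**Remark A.2.** Suppose that every $\pi_h$ is $C^1$ and $|\Delta|<r_0$. The difference quotients of the trajectory in direction $h$ converge termwise to $(\dot x,\dot u)$. The proof of (A.2) applies to them as well, so they are bounded and converge weakly. The cost is a bounded quadratic form of the trajectory. Dominated convergence in $x_0$ then shows that (2.3) is its Gâteaux derivative.

*Proof of Theorem 3.4.* (1) Here $g_0(\theta)=2G_R\theta$, with $G_R=\mathbb E[\Phi(x_0)^*R\Phi(x_0)]$. This operator is nonnegative, and injective as in Lemma 3.1. Also $\|2G_R\|\le2\Gamma\,\mathbb E(b+|x_0|)^2\le\beta_0$. By the spectral theorem, $(I-2\eta G_R)^k\to0$ strongly.

(2) Put $\Delta_k=\theta_k-\theta_\gamma^*$. By Lemma A.1 and induction,
$$|\Delta_{k+1}|^2\le|\Delta_k|^2-(2\eta-\eta^2\beta_\gamma)\mathcal E_\gamma(\theta_k)\le|\Delta_k|^2-\eta\mathcal E_\gamma(\theta_k).$$
Summing gives the stated bound. In particular $|G^{1/2}\Delta_k|^2\le\mathcal E_\gamma(\theta_k)\to0$. The sequence $\Delta_k$ is bounded and $G^{1/2}$ has dense range, so $\Delta_k\to0$ weakly. Hence $\Phi(x)\Delta_k\to0$ for each $x$. These functions are $r_0$-Lipschitz, so the convergence is uniform on bounded sets.

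The final assertion follows by induction, since the optima at consecutive grid points are at distance at most $r_0$. ∎

*Proof of Theorem 3.5.* Put
$$\Delta_k=\theta_k-\theta_{\gamma_k}^*,\qquad d_k=\theta_{\gamma_{k+1}}^*-\theta_{\gamma_k}^*,\qquad s_k=\gamma_{k+1}-\gamma_k,\qquad \mathcal E_k=\mathcal E_{\gamma_k}(\theta_k),$$
and let $W=W(r/8)$. Suppose that $|\Delta_k|\le r$. Integrating (3.1) and using Lemma A.1, we get
$$|\langle d_k,\Delta_k\rangle|\le s_k\big(W\sqrt{\mathcal E_k}+r^2/8\big),\qquad |d_k|\le Ds_k.$$
Since $\Delta_{k+1}=\Delta_k-\eta g_k-d_k$,
$$\begin{aligned}|\Delta_{k+1}|^2-|\Delta_k|^2&\le-2\eta\langle g_k,\Delta_k\rangle+2\eta^2|g_k|^2+2|\langle d_k,\Delta_k\rangle|+2|d_k|^2\\&\le-\eta\mathcal E_k+2s_kW\sqrt{\mathcal E_k}+s_kr^2/4+2D^2s_k^2\\&\le s_k^2\big(W^2/\eta+2D^2\big)+s_kr^2/4.\end{aligned}$$
We have $\sum_ks_k=1$ and $\sum_ks_k^2=1/N$. By induction and (3.3),
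$$|\Delta_k|^2\le r^2/4+r^2/2+r^2/4=r^2\qquad\text{for all }k.$$
The remaining claims follow from Theorem 3.4(2), applied at $\gamma=1$ from $\theta_N$, and from Lemma 2.1(3). ∎

**Remark A.3** (Sharpness in $W$). Take $n=m=1$, $A=B=Q=R=1$ and $\Gamma=3$, with $\pi_\theta(x)=\theta^{(1)}\max(x,0)+\theta^{(2)}\min(x,0)$. Let $|x_0|$ be half-normal, with an independent sign that is negative with probability $p\le1/2$. Then $W(0)^2=O(1/p)$.

Here $K_\gamma\in[-0.62,0]$, $K_1<-0.61$ and $r_0<0.2$. While $|\theta-\theta_\gamma^*|\le r_0$, the closed loop therefore preserves the sign of the state. Only negative initial states contribute to the second coordinate of $g_\gamma$. By the pathwise bounds in Lemma A.1, that coordinate is $O(p)$. To track the optimum from $\theta=0$, the parameter $\theta^{(2)}$ must move by at least $0.4$. This forces $\eta N\ge c/p\ge c'W(0)^2$, with absolute constants $c,c'>0$.

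## Appendix B. Proofs for the Model-Free Algorithm

In this appendix $\pi_\theta(x)$ and $J_\theta(x)$ are arbitrary jointly Borel families. The relation $X\lesssim Y$ means that $X\le CY$ for a universal polynomial $C$ in $\Gamma$ and $m$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Lemma B.1.** There is a universal polynomial $\Lambda_0(\Gamma,m)\ge8\Gamma^2$ with the following property. Let $\gamma\in(0,1]$, $H\ge2$, $0\le\zeta\le r\le1/(\Lambda_0H^2)$ and $|\Delta|\le r$. Suppose that, for all $x$,
$$\|J_\theta(x)\|\le|x|,\qquad |\pi_\theta(x)-K_\gamma x-J_\theta(x)\Delta|\le\zeta|x|. \tag{B.1}$$
Then
$$\mathbb E\langle\hat g_\gamma(\theta),\Delta\rangle\ge\|\pi_\theta-K_\gamma\|_\rho^2-\Lambda_0(\zeta^2+q^{2H}),\qquad \|\hat g_\gamma(\theta)\|_{2H}\le\Lambda_0H^3.$$

*Proof.* Normalize by the exploration scale:
$$y_t=\frac{x_t}{\sigma_t},\qquad w_t=\frac{\pi_\theta(x_t)-Kx_t}{\sigma_t},\qquad a_t=\frac{J_\theta(x_t)\Delta}{\sigma_t}.$$
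By (B.1), $|a_t|\le r|y_t|$, $|w_t-a_t|\le\zeta|y_t|$ and $|w_t|\le2r|y_t|$.

*Moments.* The dynamics read $y_{t+1}=q^{-1}\sqrt\gamma\,(Fy_t+B(w_t+\xi_t))$. We have $\gamma B^\top PB\preceq\Gamma I$ and $2r\sqrt\Gamma\le1/(4\Gamma)$. With Lemma 2.1(1), this gives
$$|y_{t+1}|_P\le q^{-1}\big(1-\tfrac1{4\Gamma}\big)|y_t|_P+2\sqrt\Gamma|\xi_t|\le q|y_t|_P+2\sqrt\Gamma|\xi_t|.$$
Also $|y_0|\le1$, and $\|\xi_t\|_p\le\sqrt{mp}$ for $p\ge2$. Hence $\|y_t\|_p\lesssim\sqrt p$, uniformly in $t$.

Let $Y$ be the first factor in (2.4). Since $\gamma^t\sigma_t^2=\nu^2q^{2t}$, identity (2.2) becomes
$$0\le Y=|y_0|_P^2+\sum_{t<H}q^{2t}|w_t+\xi_t|_S^2-q^{2H}|y_H|_P^2. \tag{B.2}$$
As $\sum_tq^{2t}\le8\Gamma$, we get $\|Y\|_p\lesssim p$. The second factor in (2.4) has norm at most $\sum_{t<H}|y_t||\xi_t|$, whose $L^p$ norm is $\lesssim Hp$. Hölder's inequality with $p=4H$ gives $\|\hat g\|_{2H}\lesssim H^3$.

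*The mean.* Let $\mathcal F_t=\sigma(x_0,\xi_0,\dots,\xi_{t-1})$ and $Z_t=\sum_{j<t}a_j^\top\xi_j$. Then $Z$ is a martingale with $Z_0=0$, and $\langle\hat g,\Delta\rangle=YZ_H$. The vectors $w_t$ and $a_t$ are $\mathcal F_t$-measurable. Conditioning first on $\mathcal F_{t+1}$ and then on $\mathcal F_t$ gives
$$\mathbb E\big[|w_t+\xi_t|_S^2Z_H\big]=\mathbb E\big[(|w_t|_S^2+\operatorname{Tr}S)Z_t+2w_t^\top Sa_t\big].$$
Moreover $\mathbb EZ_t=0$ and $\mathbb E[|y_0|_P^2Z_H]=0$. So (B.2) yields
$$\mathbb E\langle\hat g,\Delta\rangle=\sum_{t<H}q^{2t}\,\mathbb E\big[2w_t^\top Sa_t+|w_t|_S^2Z_t\big]-q^{2H}\,\mathbb E\big[|y_H|_P^2Z_H\big]. \tag{B.3}$$

By Minkowski's inequality, $\|Z_t\|_{2H}\lesssim rH^2$ for $t\le H$. For $\Lambda_0$ large enough this norm is at most $1/(2e)$. The event $\mathcal B_t=\{|Z_t|>1/2\}$ then has probability at most $e^{-2H}$.

Young's inequality gives $2w^\top Sa\ge\frac32|w|_S^2-2|w-a|_S^2$. Therefore
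$$2w_t^\top Sa_t+|w_t|_S^2Z_t\ge|w_t|_S^2-2\Gamma\zeta^2|y_t|^2-|w_t|_S^2|Z_t|\mathbf 1_{\mathcal B_t}.$$
By Hölder's inequality, the last term has expectation at most
$$\big\||w_t|_S^2\big\|_4\,\|Z_t\|_4\,\mathbb P(\mathcal B_t)^{1/2}\lesssim e^{-H}\le q^{2H}.$$
The terminal term in (B.3) is $\lesssim q^{2H}$ in absolute value, by Cauchy–Schwarz. Of the nonnegative terms $q^{2t}\mathbb E|w_t|_S^2$ we keep only the one with $t=0$. It is at least $\|\pi_\theta-K_\gamma\|_\rho^2$, and the claim follows. ∎

From now on $\Lambda=(400\Lambda_0)^2$.

**Proposition B.2.** Let $r\in(0,1)$, $\bar W\ge1$, $H\ge2$, $N$ and $\eta$ satisfy (3.4), and put $\zeta=r^2/(\Lambda\bar W)$. Let $(\bar\theta_\gamma)$ be a path with $\bar\theta_0=0$. Suppose that for all $\gamma,\gamma'\in[0,1]$ and all $\theta=\bar\theta_\gamma+\Delta$ with $|\Delta|\le r$, condition (B.1) holds, together with
$$|\bar\theta_{\gamma'}-\bar\theta_\gamma|\le\bar W|\gamma'-\gamma|,\qquad |\langle\bar\theta_{\gamma'}-\bar\theta_\gamma,\Delta\rangle|\le|\gamma'-\gamma|\Big(\bar W\|\pi_\theta-K_\gamma\|_\rho+\frac{r^2}{16}\Big). \tag{B.4}$$
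Then Algorithm 1 with REINFORCE, started at $0$, satisfies (3.5) with probability at least $1-2e^{-H}$.

*Proof.* Put $\Delta_k=\theta_k-\bar\theta_{\gamma_k}$ and $e_k=\|\pi_{\theta_k}-K_{\gamma_k}\|_\rho$. Let $k_*$ be the first index with $|\Delta_k|>r$. Let $\mathbb E_k$ denote expectation given the rollouts before step $k$. Define $\chi_k=\langle g_k-\mathbb E_kg_k,\Delta_k\rangle$ for $k<k_*$, and $\chi_k=0$ otherwise. These are martingale differences.

For $1\le k<\min(k_*,N)$, expand the square as in the proof of Theorem 3.5. Lemma B.1 and (B.4) produce the terms $-2\eta e_k^2+2\bar We_k/N$, whose sum is at most $\bar W^2/(2\eta N^2)$. Thus
$$|\Delta_{k+1}|^2-|\Delta_k|^2\le\frac{\bar W^2}{2\eta N^2}+\frac{r^2}{8N}+2\eta\Lambda_0(\zeta^2+q^{2H})+\frac{2\bar W^2}{N^2}-2\eta\chi_k+2\eta^2|g_k|^2. \tag{B.5}$$
This also holds for $k=0$, where $\Delta_0=g_0=0$. By (3.4), each of the first four terms sums over $k<N$ to at most $r^2/8$.

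Put $V=\Lambda_0H^3$, so that $\|\chi_k\|_H\le2Vr$. For $p\ge2$, the inequalities of Doob and Burkholder [7] give
$$\Big\|\max_{j\le N}\Big|\sum_{k<j}\chi_k\Big|\Big\|_p\le p\Big(\sum_{k<N}\|\chi_k\|_p^2\Big)^{1/2}.$$
We also have $\big\|\sum_{k<\min(k_*,N)}|g_k|^2\big\|_H\le NV^2$. A random variable exceeds $e$ times its $L^H$ norm with probability at most $e^{-H}$. So, with probability at least $1-2e^{-H}$, the partial sums of the last two terms of (B.5) are bounded respectively by
$$4e\eta HVr\sqrt N\le\frac{16e\Lambda_0}{\sqrt\Lambda}\,r^2\le\frac{r^2}8,\qquad 2e\eta^2NV^2\le\frac{32e\Lambda_0^2}\Lambda\,r^2\le\frac{r^2}8.$$
On this event $|\Delta_{\min(k_*,N)}|^2\le\frac34r^2$, which forces $k_*>N$. Now (B.1) at $\gamma=1$ gives (3.5). ∎

*Proof of Theorem 3.6.* Take $\bar\theta_\gamma=\theta_\gamma^*$ and $J_\theta=\Phi$. Then (B.1) holds with no error. Put $h=\partial_\gamma\theta_\gamma^*$ in (3.1) and use $\|\pi_h\|_\rho\le|h|$. This gives $D\le W(r/16)+r/16\le\bar W$, which is the first part of (B.4). The second part is (3.1) integrated in $\gamma$. So Proposition B.2 applies.

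For (1), take $\bar W=1+W(0)$ and
$$H=\Big\lceil C\,\Gamma\log\frac{\Lambda\bar W}{\varepsilon\delta}\Big\rceil,\qquad r=\min\Big(\frac\varepsilon2,\frac1{\Lambda H^2}\Big),\qquad N=\Big\lceil\frac{\Lambda H^8\bar W^4}{r^6}\Big\rceil. \tag{B.6}$$
We have $q^H\le e^{-H/(8\Gamma)}$ and $\Gamma\le\Lambda$. A large absolute constant $C$ therefore ensures (3.4) and $2e^{-H}\le\delta/2$.

For (2), take $r=1/(\Lambda H^2)$ and $\bar W=1+W(r/16)$, and let $H\to\infty$. Then $\log\bar W=o(H)$, so the second condition in (3.4) eventually holds. ∎

## Appendix C. Proofs for Deep ReLU Networks

Here $c$ and $C$ denote positive constants depending only on $L$. Define
$$\varphi_0(t)=\frac12+\frac{\arcsin t}\pi,\qquad \varphi_1(t)=\frac1\pi+\int_0^t\varphi_0,$$
$$\psi_0(t)=\kappa_0(t)=t,\qquad \psi_l=\varphi_1\circ\psi_{l-1},\qquad \kappa_l=\kappa_{l-1}\cdot(\varphi_0\circ\psi_{l-1})+\psi_l.$$
The function $\kappa_L$ is the NTK on the sphere. The recursion shows that $\kappa_L(1)=L+1$ and that $\kappa_L$ is $\frac12$-Hölder on $[-1,1]$. Its Taylor coefficients are nonnegative, and the linear one is at least $2^{-L}$.

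We use the following result.

**Fact** ([2, Theorem 3.1]). Let $m=1$, let $x,y$ be fixed unit vectors, and let $\tau,\delta'\in(0,1/2)$. If $M\ge C\tau^{-4}\log(1/\delta')$, then $|J_0(x)J_0(y)^*-\kappa_L(x^\top y)|\le\tau$ with probability at least $1-\delta'$.

We need a version that is uniform in the state and in the weights. The perturbation argument follows the method of [1].

**Lemma C.1.** Let $R_0\ge1$ and $\zeta',\delta\in(0,1)$, and let $M\ge\mathrm{poly}(n,m,R_0,1/\zeta',\log(1/\delta))$. With probability at least $1-\delta/2$, for all unit $x,y$ and all $|\theta|\le R_0$,
$$\|J_\theta(x)\|\le C\sqrt m,\qquad \|J_\theta(x)-J_0(x)\|\le\zeta',\qquad \|J_0(x)J_0(y)^*-\kappa_L(x^\top y)I_m\|\le\zeta'.$$

*Proof.* The gradient of the $i$-th output with respect to $U^l$ is $v^l(h^{l-1})^\top$, where
$$v^{L+1}=e_i,\qquad p^l=\sqrt{2/M}\,(U^{l+1})^\top v^{l+1},\qquad v^l=\Pi^lp^l,\qquad \Pi^l=\operatorname{diag}\mathbf 1\{z^l>0\}.$$
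Let $\tau\le c$, and let $\mathcal N$ be a $\tau$-net of the sphere with at most $(3/\tau)^n$ points. Assume that
$$M\ge C\tau^{-4}\big(R_0^2+m+n\log(3/\tau)+\log(2/\delta)\big).$$

*Step 1: the initialization.* With probability at least $1-\delta/2$, the following statements hold at $U_0$, for all layers, all outputs and all points of $\mathcal N$.

(a) $\|U_0^l\|\le3\sqrt M$. This is the usual bound for Gaussian matrices. It fails with probability at most $e^{-M/2}$ per layer.

(b) At most $C\tau^{2/3}M$ coordinates of $z^l$ lie in $[-\tau^{2/3},\tau^{2/3}]$. Given the earlier layers, these coordinates are independent $N(0,|h^{l-1}|^2)$. Hence $|h^l|\ge|h^{l-1}|/2$ except with probability $e^{-cM}$, so all the variances are at least $4^{-L}$. Chernoff's bound then gives (b) except with probability $e^{-c\tau^{2/3}M}$.

(c) For every set $I$ of at most $\sqrt\tau M$ coordinates, the restriction $p_I^l$ satisfies $|p_I^l|\le C\tau^{1/5}$. To see this, condition on hidden layers satisfying (a). Then $p^l=Xw_i$, where $w_i$ is the $i$-th row of $U_0^{L+1}$ and $X$ is a fixed matrix with $\|X\|\le C/\sqrt M$. So $|p_I^l|$ is a $C/\sqrt M$-Lipschitz function of a standard Gaussian vector, with mean at most $C\tau^{1/4}$. It exceeds $2C\tau^{1/5}$ with probability at most $e^{-\tau^{2/5}M/2}$. The number of sets $I$ is at most $(e/\sqrt\tau)^{\sqrt\tau M}\le e^{\tau^{2/5}M/4}$.

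(d) For $x',y'\in\mathcal N$, every entry of $J_0(x')J_0(y')^*-\kappa_L(x'^\top y')I_m$ is at most $\tau$ in absolute value. For diagonal entries this is the Fact. Given hidden layers satisfying (a), an off-diagonal entry equals $w_i^\top X'w_j$ for a fixed matrix with $\|X'\|\le C/M$. Given also $w_j$ with $|w_j|\le3\sqrt M$, it is a centered Gaussian of variance at most $C/M$. It exceeds $\tau$ in absolute value with probability at most $2e^{-c\tau^2M}$.

A union bound over at most $Cm^2|\mathcal N|^2$ events completes this step.

*Step 2: perturbation.* Let $x$ be a unit vector and choose $x'\in\mathcal N$ with $|x-x'|\le\tau$. Let $|\theta|\le R_0\le\tau\sqrt M$. Unprimed quantities refer to $(U_0+\theta,x)$ and primed ones to $(U_0,x')$. All weight matrices have norm at most $4\sqrt M$, so $|h^l|,|v^l|\le C$, and likewise for the primed vectors. This gives the first assertion.

From $z^l-z'^l=U^l(h^{l-1}-h'^{l-1})+\theta^lh'^{l-1}$ we obtain by induction
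$$|z^l-z'^l|\le C\tau\sqrt M,\qquad |h^l-h'^l|\le C\tau.$$
If $\Pi^l$ and $\Pi'^l$ differ at coordinate $j$, then either $|z_j'^l|\le\tau^{2/3}$ or $|z_j^l-z_j'^l|>\tau^{2/3}$. By (b) and the last display, there are at most $C\tau^{2/3}M\le\sqrt\tau M$ such coordinates. Now
$$v^l-v'^l=\Pi^l(p^l-p'^l)+(\Pi^l-\Pi'^l)p'^l.$$
By (c), this gives $|v^l-v'^l|\le C|v^{l+1}-v'^{l+1}|+C\tau+C\tau^{1/5}$. Downward induction on $l$ yields
$$\|J_\theta(x)-J_0(x')\|\le C\sqrt m\,\tau^{1/5}.$$
Using this bound for both $\theta$ and $0$, we get $\|J_\theta(x)-J_0(x)\|\le C\sqrt m\,\tau^{1/5}$. Combining it with (d) and the Hölder continuity of $\kappa_L$, we bound the kernel error at every pair of unit vectors by $Cm\tau^{1/5}$. It remains to choose $\tau=c(\zeta'/m)^5$. ∎

*Proof of Theorem 3.7.* Let $a=C\sqrt m\ge L+1$ be the first bound in Lemma C.1. We use $a\theta$ as the parameter, and keep calling it $\theta$. This divides $J$ by $a$. A step size $\eta$ in the new parameter is a step size $\eta/a^2$ in the original weights.

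The limiting kernel is now $\kappa=\kappa_L/a^2$, and its eigenvalue in (3.2) satisfies $\lambda\ge2^{-L}/(a^2n)$. Put
$$\bar W=1+\frac{10\Gamma^8}{\lambda\sqrt\mu}.$$
Choose $H,r,N$ by (B.6) and $\eta$ by (3.4), and let $\zeta=r^2/(\Lambda\bar W)$. Apply Lemma C.1 with $R_0=\bar W+1$ and $\zeta'=\zeta/(4\bar W)$. This defines $M_0$, which is polynomial as claimed.

Condition on the event of that lemma. Both $\pi_\theta$ and $J_\theta$ are positively homogeneous in $x$. In particular $\|J_\theta(x)\|\le|x|$ for $|\theta|\le R_0$. Define
$$\bar\theta_\gamma=\lambda^{-1}\int J_0(y)^*K_\gamma y\,d\omega(y).$$
By Lemma 2.1(2), $\bar\theta_0=0$ and the path is $\bar W$-Lipschitz. Thus every $\theta=\bar\theta_\gamma+\Delta$ with $|\Delta|\le r$ satisfies $|\theta|\le R_0$.

We check (B.1). By (3.2) and the kernel estimate,
$$|J_0(x)\bar\theta_\gamma-K_\gamma x|\le\zeta'\bar W|x|.$$
For an absolutely continuous function $z(s)$, the derivative of $\max(z,0)$ is $\mathbf 1\{z>0\}z'$ almost everywhere. Hence $\pi_\theta(x)=\int_0^1J_{s\theta}(x)\theta\,ds$, and so
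$$|\pi_\theta(x)-J_0(x)\theta|\le\zeta'R_0|x|.$$
Finally, $|(J_\theta(x)-J_0(x))\Delta|\le\zeta'|x|$. Adding these estimates gives
$$|\pi_\theta(x)-K_\gamma x-J(x)\Delta|\le\zeta|x|\qquad\text{for both }J=J_0\text{ and }J=J_\theta. \tag{C.1}$$
This proves (B.1).

For the second part of (B.4), we use Cauchy–Schwarz, coverage and (C.1):
$$\begin{aligned}|\langle\bar\theta_{\gamma'}-\bar\theta_\gamma,\Delta\rangle|&=\lambda^{-1}\Big|\int\big((K_{\gamma'}-K_\gamma)y\big)^\top J_0(y)\Delta\,d\omega(y)\Big|\\&\le|\gamma'-\gamma|\,\bar W\,\|J_0(\cdot)\Delta\|_\rho\\&\le|\gamma'-\gamma|\big(\bar W\|\pi_\theta-K_\gamma\|_\rho+\bar W\zeta\big).\end{aligned}$$
Since $\bar W\zeta\le r^2/16$, Proposition B.2 applies. It gives accuracy $2r\le\varepsilon$, with total failure probability at most $\delta/2+2e^{-H}\le\delta$. As $\bar W\le C\Gamma^8mn/\sqrt\mu$, we have $N=\tilde O(n^4\mu^{-2}\varepsilon^{-6})$. ∎
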